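# Codebook size bounds for randomized linear gradient compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting an $m$-dimensional gradient onto a Haar-random $k$-dimensional subspace can cost far fewer extra iterations than the compression ratio $K=m/k$ suggests. Flynn, Johnstone and Yoo quantified this effect through the $\mathcal Q$-norm of the smoothness matrix. We ask how many different matrices a compressor needs in order to keep this advantage on every problem. The answer is $\Theta(m+K^2)$. A list of this order comes within any fixed factor $1+\delta$ of the Haar value when $k$ divides $m$, whereas exact equality needs $m(m+1)/2$ matrices. More generally, we determine the best worst-case $\mathcal Q$-norm, up to absolute constants, for every list size and every spectrum. Shorter lists provably slow the algorithm, even on well-conditioned convex objectives. Quadratics are an exception: for their asymptotic rate, $\Theta(K^2)$ matrices are necessary and sufficient in every dimension.

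## I. Introduction

Linear compression is attractive in distributed training because compressed gradients can be summed directly. The tasks agree on a matrix $Q_t\in\mathbb R^{m\times k}$ and exchange $k$ numbers in place of $m$. The price is a larger number of iterations, and bounds that ignore the objective put this price at a factor $K=m/k$.

Flynn, Johnstone and Yoo [1] showed that the price can be much lower. Suppose that $f:\mathbb R^m\to\mathbb R$ is $L$-smooth for a matrix $L\succeq0$, meaning that
$$f(x)\le f(y)+\nabla f(y)^T(x-y)+\tfrac12(x-y)^TL(x-y).\tag{1}$$
If the $Q_t$ are drawn from a distribution $\mathcal Q$ with $\mathbb E[QQ^T]=I$, their convergence bound depends on
$$\|L\|_{\mathcal Q}=\big\|\mathbb E[QQ^TLQQ^T]\big\|.$$
For the scheme `haar`-$k$, where $QQ^T$ is $K$ times the projector onto a uniformly random subspace, this is of order $\|L\|+\operatorname{tr}L/k$. The dimension does not appear, and the compressor needs no knowledge of $L$.

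However, `haar`-$k$ uses a continuum of matrices. The coordinate scheme `rand`-$k$ uses $\binom mk$ matrices and still pays the full factor $K$ when $L=e_1e_1^T$. This raises the question studied here: *how short can a fixed list of matrices be, if sampling from it is to be as good as `haar`-$k$ for every $L$?* Algorithm 1 describes the use of such a list.

> **Algorithm 1: SGD with a codebook**
> 1. **input:** a point $x_1$ and a weighted list of $N$ matrices, shared by all tasks.
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp;Draw a common $Q_t$ from the list, independently of the past and of the gradient noise.
> 4. &emsp;On task $i$, compute a stochastic gradient $g_t^i$ and the message $Q_t^Tg_t^i$.
> 5. &emsp;Average the messages, multiply by $\epsilon Q_t$, and subtract the result from $x_t$.

With $g_t$ the average of the $g_t^i$, the update is
$$x_{t+1}=x_t-\epsilon Q_tQ_t^Tg_t.\tag{2}$$

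### A. Related work

Matrix smoothness was brought to compression by Safaryan, Hanzely and Richtárik [2]. Trace-dependent rates for shared Gaussian sketches appear in [3], and the exact Haar formula is from [1]. Omiya, Poirion and Takeda [4] have since obtained accelerated rates governed by $\|I\|_{\mathcal Q}\|L\|_{\mathcal Q}$, for Haar, Gaussian and coordinate sketches. Epperly and Webber [5] prove that Haar embeddings are optimal for several problems in numerical linear algebra. Finite pools of random directions are used in federated fine-tuning [6]. We know of no earlier result that determines the list size needed for problem-dependent rates.

Finite sets that reproduce the Haar moments exactly are Grassmannian designs [7]. Spectral sparsification [8], applied to the second-moment matrix of $QQ^T$, gives approximations with $O(m^2)$ atoms for every $k$. For $k=1$, our question is a form of the problem of embedding $\ell_2^m$ into $\ell_4^N$, where $N=\Theta(m^2)$ is classical [9]. Our bound improves on $m^2$ as soon as $k$ grows, and it is linear in $m$ for $k\ge\sqrt m$.

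Maps of the form $X\mapsto\sum_iS_iXS_i^T$ are also studied as quantum channels. Aubrun [10] approximates the randomizing channel with $O(m)$ terms, and Lancien and Winter [11] approximate any channel with $O(m\log m)$ terms. Their operators are not of low rank, so they do not compress. Our term $K^2$ is the cost of the rank constraint. Our term $m$ comes from a rank obstruction like theirs.

The upper bounds below use Milman's method of concentration and nets, as in [9], and a Gaussian matrix inequality of Haagerup and Thorbjørnsen in the form given by Pisier [12]. Second-moment stability analysis on quadratics is standard [13]. A gap between quadratic and general strongly convex objectives is known for the heavy-ball method [14]. Here such a gap is caused by compression alone.

### B. Our contributions

There are three main results.

1. We find the optimal trade-off between list size and $\mathcal Q$-norm for every spectrum, with no logarithmic loss (Theorem II.2).
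2. We prove a converse to the convergence bound of [1], for every unbiased compressor and every smoothness matrix that is a projector (Theorem III.2). Our lower bounds therefore apply to the algorithm itself.
3. We show that $\Theta(K^2)$ matrices are necessary and sufficient for the Haar rate on quadratics, up to a prefactor (Theorem III.4).

## II. Properties of the compressors

Throughout, $m\ge4$ and $1\le k\le m$. The letter $C$ denotes absolute constants that may change between occurrences. Write $S=QQ^T$ and $\Phi(X)=\mathbb E[SXS]$, so that $\|L\|_{\mathcal Q}=\|\Phi(L)\|$. On symmetric matrices with $\langle X,Y\rangle=\operatorname{tr}XY$, the map $\Phi$ is self-adjoint. It preserves the semidefinite order, and $\langle X,\Phi(X)\rangle=\mathbb E\|Q^TXQ\|_F^2\ge0$.

**Definition II.1.** A *codebook of size $N$* is a distribution on $\mathbb R^{m\times k}$ with at most $N$ atoms and $\mathbb ES=I$. The weights and singular values are arbitrary. Comparing ranks shows that $N\ge K$.

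If $k\mid m$, the codebook `book`-$(k,n)$ is built as follows. Draw $U_1,\dots,U_n$ independently from the Haar measure on $SO(m)$, and cut each into $K$ blocks of $k$ columns. This gives blocks $V_1,\dots,V_N$ with $N=nK$. The codebook is uniform on the matrices $\sqrt K\,V_i$.

Every realization of `book`-$(k,n)$ satisfies $\mathbb ES=I$ and $\Phi(I)=KI$ exactly.

Let $L\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and put $\lambda_i=0$ for $i>m$. Let $\bar\lambda$ be the mean of $\lambda_2,\dots,\lambda_m$. The formula of [1] for the `haar`-$k$ norm of $L$ can be written as
$$H(L)=K\big[\alpha\lambda_1+(1-\alpha)\bar\lambda\big],\qquad\alpha=\frac{k+2}{m+2}.\tag{3}$$
It implies
$$\max\{\lambda_1,\operatorname{tr}L/k\}\le H(L)\le\lambda_1+2\operatorname{tr}L/k.\tag{4}$$
The additional cost of having only $N$ matrices turns out to be
$$R_N(L)=\frac KN\Big(K\lambda_1+\sum_{i\le N}\lambda_i\Big).$$

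**Theorem II.2.**

(a) *For every codebook of size $N$ and every $L\succeq0$,*
$$\max_{U\in O(m)}\|ULU^T\|_{\mathcal Q}\ge\max\{H(L),\tfrac12R_N(L)\}.$$

(b) *Let $k\mid m$ and $0<\delta\le1$. With probability at least $1-e^{-m}$, `book`-$(k,n)$ satisfies, for all $L\succeq0$ simultaneously,*
$$\|L\|_{\mathcal Q}\le(1+\delta)H(L)+C\delta^{-1}\ln^2(2/\delta)\,R_N(L).$$

(c) *For every $k$ and every integer $N\ge K$, some codebook of size $N$ satisfies $\|L\|_{\mathcal Q}\le C\,(H(L)+R_N(L))$ for all $L\succeq0$.*

The proof is in the Appendix. At $N=K$, the quantity $H+R_N$ is of order $K\|L\|$, which is the problem-independent bound. As $N$ grows, it tends to the Haar value. To compare a codebook with `haar`-$k$ on all problems at once, define
$$\Gamma(\mathcal Q)=\sup_{0\ne L\succeq0}\|L\|_{\mathcal Q}/H(L).$$

**Corollary II.3.** *The infimum of $\Gamma$ over codebooks of size $N\ge K$ is*
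$$\Theta\Big(\min\Big\{K,\ 1+\frac{m+K^2}{N}\Big\}\Big).$$
*If $k\mid m$, then $\Gamma\le1+\delta$ is attainable with $N=O\big(\delta^{-2}\ln^2(2/\delta)(m+K^2)\big)$.*

*Proof.* By (4), $R_N(L)\le\frac{K^2+m}{N}H(L)$. Also $R_N(L)\le2K\lambda_1\le2KH(L)$. The upper bounds now follow from parts (b) and (c).

For the lower bound, part (a) gives $\Gamma\ge1$. A projector of rank at most $k$ has $H\le3$. Applying (a) at rank one gives $\Gamma\ge K^2/(6N)$. Applying it at rank $\min\{k,N\}$ gives $\Gamma\ge\frac16\min\{m/N,K\}$. ∎

### A. Relation between codebooks and exact designs

The slack $\delta$ cannot be removed. A codebook that never loses to `haar`-$k$ must reproduce its second moments, and the usual dimension count for designs [7] then applies.

**Proposition II.4.** *If $k<m$ and $\Gamma(\mathcal Q)\le1$, then $N\ge m(m+1)/2$.*

*Proof.* The function of $U$ in Proposition A.1(i) is continuous and at most $H(\Lambda)$, and its mean is at least $H(\Lambda)$. It is therefore identically $H(\Lambda)$. Take $\Lambda$ to be projectors of rank one and two. This shows that $\mathbb E(u^TSu)^2$ and $\mathbb E(u^TSv)^2$ have their `haar`-$k$ values for all orthonormal $u,v$.

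The coefficient of $t^2$ in $\mathbb E\big((u+tv)^TS(u+tv)\big)^2$ is
$$2\,\mathbb E[(u^TSu)(v^TSv)]+4\,\mathbb E(u^TSv)^2.$$
So the mixed moment has its `haar`-$k$ value too. Diagonalizing a symmetric $X$, we see that the same holds for $\mathbb E\langle S,X\rangle^2$. That value is positive for $X\ne0$, because the rank-$k$ projectors span the symmetric matrices. Hence the $N$ values of $S$ span this space as well. ∎

## III. Optimization analysis

**Assumption III.1.** The function $f$ satisfies (1), and $D=f(x_1)-\inf f$ is finite. Given the past, $g_t$ has mean $\nabla f(x_t)$ and variance at most $\sigma^2$.

Under this assumption, it is proved in [1] that for $P\ge\|L\|_{\mathcal Q}$ and $\epsilon=\min\{1/P,1/(\sigma\sqrt T)\}$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2DP}{T}+\frac{(2D+P)\sigma}{\sqrt T}.\tag{5}$$
By Corollary II.3, one codebook of size $O(m+K^2)$ gives (5) with $P=O(H(L))$ for every objective. It also inherits the accelerated Haar bounds of [4], up to constants.

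A large $\mathcal Q$-norm might only reflect a weakness of (5). The next result rules this out when $L$ is a projector. From here on, gradients are exact and the step size is constant.

Let $\Pi$ be the orthogonal projector onto a nonzero subspace $V$. Let $\mathcal F_\Pi$ consist of the functions $f(x)=\varphi(\Pi x)$, where $\varphi:V\to\mathbb R$ is $1$-smooth and $\frac12$-strongly convex with minimum $\varphi(0)=0$. These functions satisfy (1) with $L=\Pi$. Their gradients lie in $V$, so the relevant part of the $\mathcal Q$-norm is
$$P_\Pi=\|\Pi\,\Phi(\Pi)\,\Pi\|\le\|\Pi\|_{\mathcal Q}.$$

**Theorem III.2.** *Let $\mathcal Q$ be any distribution with $\mathbb ES=I$ and $\mathbb E\|S\|^2<\infty$.*

(a) *If $\epsilon=1/P_\Pi$, then $\mathbb Ef(x_{t+1})\le\big(1-\frac1{2P_\Pi}\big)^tf(x_1)$ for all $f\in\mathcal F_\Pi$.*

(b) *If $\epsilon\ge10^5/P_\Pi$, then $\mathbb Ef(x_t)$ grows geometrically for some $f\in\mathcal F_\Pi$ and some $x_1$.*

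(c) *For $f=\frac12\|\Pi x\|^2$ there is an $x_1$ with $D>0$ such that, for every $\epsilon>0$,*
$$\sum_{t\ge1}\mathbb E\|\nabla f(x_t)\|^2\ge\tfrac12DP_\Pi.$$

*Proof.* We work in $V$. Put $y_t=\Pi x_t$, $M=\Pi S\Pi|_V$ and $\Psi(X)=\mathbb E[MXM]$. Then $\mathbb EM=I$ and $y_{t+1}=y_t-\epsilon M_t\nabla\varphi(y_t)$. Write $P=P_\Pi$, and let $u\in V$ be a unit vector with $\Psi(I)u=Pu$. For every $g\in V$,
$$P(u^Tg)^2\le\mathbb E\|Mg\|^2\le P\|g\|^2.\tag{6}$$

(a) By (1) and (6), one step lowers $f$ by at least $\|\nabla f\|^2/(2P)$ in conditional expectation. Strong convexity gives $\|\nabla f\|^2\ge f$.

(b) The map $\Psi$ is positive semidefinite on the space of symmetric matrices. Let $\rho$ be its largest eigenvalue.

*Case 1: $\epsilon\rho>2$.* Splitting $X$ into positive and negative parts shows that $\langle X,\Psi(X)\rangle\le\langle|X|,\Psi(|X|)\rangle$. Hence $\Psi(X)=\rho X$ for some nonzero $X\succeq0$. For $\varphi=\frac12\|y\|^2$,
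$$\mathbb E[y_{t+1}^TXy_{t+1}]=(1-2\epsilon+\epsilon^2\rho)\,\mathbb E[y_t^TXy_t].$$
The factor exceeds one, so any $y_1$ with $Xy_1\ne0$ gives geometric growth.

*Case 2: $\epsilon\rho\le2$.* Here $\dim V\ge2$, since otherwise $\rho=P$. Take
$$\varphi(y)=\tfrac38\|y\|^2+\tfrac18(u^Ty)\|y\|.$$
For $y\ne0$, let $e=y/\|y\|$ and $c=u^Te$. The Hessian of $(u^Ty)\|y\|$ is $ue^T+eu^T+c(I-ee^T)$. Its eigenvalues are among $c$ and $\frac32c\pm(1-\frac34c^2)^{1/2}$, which lie in $[-2,2]$ by Cauchy–Schwarz. Thus $\frac12I\preceq\nabla^2\varphi\preceq I$ away from the origin. The gradient is continuous and vanishes at the origin, so $\varphi$ is admissible.

Define $\psi(y)=\|y\|^2-144(u^Ty)^2$. Suppose $\psi(y)>0$, and let $g=\nabla\varphi(y)$. Then $|u^Ty|\le\|y\|/12$ and $\|g\|\le\|y\|$. Moreover,
$$u^Tg\ge\tfrac34u^Ty+\tfrac18\|y\|\ge\tfrac1{16}\|y\|,\qquad\mathbb E(u^TMg)^2=\langle uu^T,\Psi(gg^T)\rangle\le\rho\|y\|^2.$$
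Combining these with (6),
$$\begin{aligned}\mathbb E\psi(y-\epsilon Mg)&=\psi(y)-2\epsilon\big[y^Tg-144(u^Ty)(u^Tg)\big]+\epsilon^2\,\mathbb E\big[\|Mg\|^2-144(u^TMg)^2\big]\\&\ge\psi(y)+\epsilon\Big(-26+\frac{\epsilon P}{256}-288\Big)\|y\|^2\\&\ge(1+\epsilon)\psi(y).\end{aligned}$$
It follows that the positive part satisfies $\mathbb E\psi_+(y_{t+1})\ge(1+\epsilon)\mathbb E\psi_+(y_t)$. Start from a nonzero $y_1\perp u$ and use $\varphi\ge\frac14\|y\|^2\ge\frac14\psi_+$.

(c) Take $x_1=u$, so that $D=\frac12$ and $\mathbb Ey_t=(1-\epsilon)^{t-1}u$. We may assume that $Z=\sum_t\mathbb E\|y_t\|^2$ is finite, which forces $\epsilon<2$. By (6) and Jensen's inequality,
$$\mathbb E\|y_{t+1}\|^2\ge(1-2\epsilon)\mathbb E\|y_t\|^2+\epsilon^2P(1-\epsilon)^{2(t-1)}.$$
Summing over $t$ gives $2\epsilon Z\ge\epsilon P/(2-\epsilon)$, so $Z\ge P/4$. ∎

For any step size, Jensen's inequality gives $\mathbb Ef(x_{t+1})\ge(1-\epsilon)^{2t}f(x_1)$ on $f=\frac12\|\Pi x\|^2$. Together with (a) and (b), this shows that the best linear rate guaranteed on $\mathcal F_\Pi$ is $1-\Theta(1/P_\Pi)$. The lower bound of Theorem II.2 carries over to this quantity.

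**Corollary III.3.** *For every codebook of size $N$ and every $1\le r\le m$, some projector of rank $r$ has $P_\Pi\ge\frac14\big(H(\Pi)+R_N(\Pi)\big)$.*

*Proof.* Let $P^*$ be the maximum of $P_\Pi$ at rank $r$. Parts (i) and (ii) of Proposition A.1 give $P^*\ge H(\Pi)$ and $P^*\ge K^2/N$. In part (iii), choose $V$ to contain $u$ and the leading $r-1$ eigenvectors of $\Phi(uu^T)$. This gives $P^*\ge\frac KN\min\{r-1,N\}$. Finally, $R_N(\Pi)\le2K^2/N+\frac KN\min\{r-1,N\}$. ∎

So $\Omega(m+K^2)$ matrices are needed to match `haar`-$k$ on these convex classes. By Theorem III.2(c), they are also needed on quadratics if performance is measured as in (5). For the asymptotic rate on quadratics, however, the term $m$ disappears.

**Theorem III.4.**

(a) *Let $k\mid m$. With probability at least $0.9$, the codebook `book`-$(k,K)$, of size $K^2$, has the following property. Let $f=\frac12x^TAx$, where $A\succeq0$ has rank $r\ge1$ and least positive eigenvalue $\mu$. Then, for every $0<\epsilon\le1/(CH(A))$,*
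$$\mathbb Ef(x_{t+1})\le\sqrt r\,(1-\epsilon\mu)^tf(x_1).$$

(b) *For every codebook of size $N$ there is a rank-one quadratic on which $\mathbb Ef(x_{t+1})\ge(1-N/K^2)\,\mathbb Ef(x_t)$ for every step size. On the same function, `haar`-$k$ attains a factor of at most $2/3$.*

*Proof.* (a) If $k\le K$, then $K^2\ge m$, and Theorem II.2(b) gives $\|A\|_{\mathcal Q}\le CH(A)$ for all $A$. The claim follows from (1) and $\|\nabla f\|^2\ge2\mu f$.

If $k>K$, Proposition A.4 shows that, with probability at least $0.9$, all symmetric $X$ satisfy
$$\langle X,\Phi(X)\rangle\le C_1\|X\|_F^2+(\operatorname{tr}X)^2/k,\tag{7}$$
where $C_1$ is an absolute constant. Put $y_t=A^{1/2}x_t$ and $\Sigma_t=\mathbb E[y_ty_t^T]$. Then $\Sigma_{t+1}=\mathcal T(\Sigma_t)$, where
$$\mathcal T(X)=X-\epsilon(AX+XA)+\epsilon^2A^{1/2}\Phi(X')A^{1/2},\qquad X'=A^{1/2}XA^{1/2}.$$
This map is self-adjoint on the symmetric matrices supported on the range of $A$. For such an $X$, let $q=\operatorname{tr}(AX^2)$, so that $\mu\|X\|_F^2\le q\le\|A\|\|X\|_F^2$. We have $\|X'\|_F^2\le\|A\|q$ and $(\operatorname{tr}X')^2\le q\operatorname{tr}A$. By (4) and (7),
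$$\|X\|_F^2-2\epsilon q\le\langle X,\mathcal T(X)\rangle\le\|X\|_F^2-2\epsilon q+\epsilon^2(C_1+1)H(A)\,q.$$
For $\epsilon\le1/((C_1+2)H(A))$, the spectrum of $\mathcal T$ therefore lies in $[0,1-\epsilon\mu]$. To conclude, note that $2\mathbb Ef(x_t)=\operatorname{tr}\Sigma_t\le\sqrt r\,\|\Sigma_t\|_F$ and $\|\Sigma_1\|_F=2f(x_1)$.

(b) For $f=\frac12(u^Tx)^2$ with $\|u\|=1$, each step multiplies $\mathbb Ef$ by $1-2\epsilon+\epsilon^2a$, where $a=\mathbb E(u^TSu)^2$. The minimum over $\epsilon$ is $1-1/a$. Proposition A.1(ii) provides a $u$ with $a\ge K^2/N$. For `haar`-$k$ we have $a=K\alpha\le3$. ∎

**Example III.5 (Quadratic tests can mislead).** Fix a large integer $K$, let $k>K^2$, and use the codebook of Theorem III.4(a). At rank $r=K^2+1$, the proof of Corollary III.3 gives a projector with $P_\Pi\ge K$, while $H(\Pi)\le3$.

Every quadratic in $\mathcal F_\Pi$ is then minimized at a constant linear rate, with a step size that is an absolute constant. Yet at every step size above $10^5/K$, the method diverges in expectation on some member of $\mathcal F_\Pi$.

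The same example shows that the prefactor $\sqrt r$ has the right order. Starting from the vector $u$ of Theorem III.2, the first step multiplies the expectation of $\frac12\|\Pi x\|^2$ by at least $1-2\epsilon+\epsilon^2K$.

## IV. Conclusion

The problem-dependent guarantees of Haar compression can be obtained from $\Theta(m+m^2/k^2)$ fixed matrices, and from no fewer. For the asymptotic rate on quadratics, only the compression ratio matters.

These results concern independent sampling, convergence in expectation, and codebooks that must serve every objective. In particular, the hard objectives depend on the codebook. We have not optimized the constants or the dependence on $\delta$, and we report no experiments. The codebooks constructed here are random and dense. Finding explicit ones of optimal size with fast multiplication remains open.

## References

[1] T. Flynn, P. Johnstone and S. Yoo, "Problem-dependent convergence bounds for randomized linear gradient compression," arXiv:2411.12898.

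[2] M. Safaryan, F. Hanzely and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," NeurIPS, 2021.

[3] P. Yue et al., "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," arXiv:2309.13307.

[4] G. Omiya, P.-L. Poirion and A. Takeda, "Randomized subspace Nesterov accelerated gradient," arXiv:2605.00740.

[5] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096.

[6] Z. Qin et al., "Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes," ICML, 2024.

[7] C. Bachoc, E. Bannai and R. Coulangeon, "Codes and designs in Grassmannian spaces," *Discrete Math.*, 2004.

[8] J. Batson, D. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

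[9] T. Figiel, J. Lindenstrauss and V. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, 1977.

[10] G. Aubrun, "On almost randomizing channels with a short Kraus decomposition," arXiv:0805.2900.

[11] C. Lancien and A. Winter, "Approximating quantum channels by completely positive maps with small Kraus rank," arXiv:1711.00697.

[12] G. Pisier, "Random matrices and subexponential operator spaces," *Israel J. Math.*, 2014; arXiv:1212.2053.

[13] C. Ma and L. Ying, "On linear stability of SGD and input-smoothness of neural networks," NeurIPS, 2021.

[14] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[15] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

## Appendix

Let $\kappa_r(X)$ be the sum of the $r$ largest eigenvalues of a symmetric matrix $X$. It equals the maximum of $\langle\Pi,X\rangle$ over rank-$r$ projectors, so it is monotone and subadditive. Let $H_r$ be the value of $H$ on such a projector.

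**Proposition A.1.** *Every codebook of size $N$ has the following properties.*

(i) *Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and let $U$ be Haar-distributed with first column $u_1$. The mean of $u_1^T\Phi(U\Lambda U^T)u_1$ is at least $H(\Lambda)$.*

(ii) *Some unit vector $u$ has $\mathbb E(u^TSu)^2\ge K^2/N$.*

(iii) *For some unit vector $u$, the matrix $\Phi(uu^T)$ has trace at least $K$ and rank at most $N$.*

*Proof.* We have $\operatorname{tr}S^2\ge(\operatorname{tr}S)^2/k$ and $\mathbb E(\operatorname{tr}S)^2\ge m^2$. Averaging over both $S$ and $u_1$ gives
$$a:=\mathbb E(u_1^TSu_1)^2=\frac{\mathbb E[(\operatorname{tr}S)^2+2\operatorname{tr}S^2]}{m(m+2)}\ge K\alpha,\qquad b:=\mathbb E\|Su_1\|^2=\frac{\mathbb E\operatorname{tr}S^2}{m}\ge K.$$
The other columns of $U$ are exchangeable, so the mean in (i) is $(\lambda_1-\bar\lambda)a+\bar\lambda b\ge H(\Lambda)$.

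Let $S$ take the values $S_i$ with probabilities $p_i$. Then
$$m=\sum_ip_i\operatorname{tr}S_i\le k\sqrt N\max_i\sqrt{p_i}\,\|S_i\|.$$
A leading eigenvector of the maximizing $S_i$ proves (ii).

Since $b\ge K$, some unit $u$ has $\mathbb E\|Su\|^2\ge K$. The identity $\Phi(uu^T)=\sum_ip_i(S_iu)(S_iu)^T$ proves (iii). ∎

*Proof of Theorem II.2(a).* Part (i) gives the bound $H(L)$. Rotating the leading eigenvector of $L$ onto the vector in (ii) gives $K^2\lambda_1/N$.

Now take $u$ from (iii), and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Phi(uu^T)$, padded with zeros. Rotate $L$ to a matrix $L'$ with the same ordered eigenvectors. Chebyshev's sum inequality gives
$$u^T\Phi(L')u=\langle L',\Phi(uu^T)\rangle=\sum_{i\le N}\lambda_is_i\ge\frac KN\sum_{i\le N}\lambda_i.$$
The larger of the last two bounds is at least $R_N(L)/2$. ∎

We next use concentration on products of rotation groups [15, Theorem 5.17]. Let $d\ge3$, and give $SO(d)^n$ its Haar measure and the metric $(\sum_j\|O_j-O_j'\|_F^2)^{1/2}$. There is an absolute $c>0$ such that every $\ell$-Lipschitz function $F$ satisfies
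$$\Pr\{F\ge\mathbb EF+\ell s\}\le e^{-cds^2}\qquad(s>0).\tag{8}$$

**Proposition A.2.** *Let $F(\mathbf O,\cdot)$ be a seminorm on $\mathbb R^d$ for each $\mathbf O\in SO(d)^n$, where $d\ge3$. Suppose that for each unit $x$, the function $F(\cdot,x)$ is $\ell$-Lipschitz and $\mathbb EF^2\le b$. For $0<\delta\le1$, put $c_\delta=C\delta^{-1}\ln(2/\delta)$ with $C$ large enough. Then*
$$\max_{\|x\|=1}F(\mathbf O,x)^2\le(1+\delta)b+\ell^2\zeta,$$
*where $\zeta\ge0$ satisfies $\mathbb E\zeta\le c_\delta$ and $\Pr\{\zeta>c_\delta\}\le e^{-2d}$.*

*Proof.* Let $\theta=\delta/8$, and take a $\theta$-net of the sphere with at most $(3/\theta)^d$ points. Let $\xi$ be the maximum of $(F-\sqrt b)_+/\ell$ over the net. By (8) and a union bound, $\Pr\{c\xi^2>\ln(3/\theta)+y\}\le e^{-dy}$ for $y\ge0$. Since $F$ is a seminorm,
$$\max_{\|x\|=1}F^2\le\frac{(\sqrt b+\ell\xi)^2}{(1-\theta)^2}\le\frac{(1+\theta)b+(1+1/\theta)\ell^2\xi^2}{(1-\theta)^2}.$$
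The coefficient of $b$ is at most $1+\delta$. Take $\zeta=(1+1/\theta)(1-\theta)^{-2}\xi^2$. ∎

**Proposition A.3.** *Fix a unit vector $u$, an integer $1\le r\le m$, and $0<\delta\le1$. In expectation over the construction of `book`-$(k,n)$,*
$$\mathbb E\,\kappa_r\big(\Phi(uu^T)\big)\le(1+3\delta)H_r+C\delta^{-1}\ln^2(2/\delta)\,\frac{K+r}{n}.$$

*Proof.* Let $W_i=V_iV_i^T$ and $Y=[W_1u,\dots,W_Nu]$, so that $\Phi(uu^T)=\frac KnYY^T$. Write $W_iu=a_iu+z_i$ with $z_i\perp u$. Then $\sum_ia_i=n$ and $\|z_i\|^2=a_i-a_i^2$.

Each $a_i$ is distributed as the squared length of the first $k$ coordinates of a random unit vector. Hence $\mathbb Ea_i^2=\alpha/K$ and $\mathbb Ea_i^3\le15/K^3$. Set
$$s=\sum_ia_i^2,\qquad w=\sum_ia_iz_i,\qquad\tau=\frac{2k+4\ln n}{m},\qquad\theta_i=\min\{1,\tau/a_i\}.$$
With $B=\sum_i\theta_iz_iz_i^T$ and $B'=\sum_i(1-\theta_i)z_iz_i^T$, we have
$$YY^T=B'+(uw^T+wu^T)+(s\,uu^T+B).$$
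We bound the three parts separately. In doing so, we may replace each $U_j$ by $O_jU_j$, where the $O_j$ are independent Haar rotations of $u^\perp$ that fix $u$. This preserves the law of the codebook, leaves the $a_i$ unchanged, and rotates the $z_i$ of the $j$th basis by $O_j$.

*First part.* We have $\kappa_r(B')\le\operatorname{tr}B'\le\sum_i(a_i-\tau)_+$. The product of $a_i$ with an independent $\chi^2_m$ variable is $\chi^2_k$. Jensen's inequality therefore gives $\mathbb Ee^{ma_i/4}\le\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. Using $y_+\le4e^{y/4}$,
$$\mathbb E\kappa_r(B')\le\frac{4N}{m}\,2^{k/2}e^{-m\tau/4}\le\frac{4N}{mn}\le4.$$

*Second part.* Since $w\perp u$, we have $\kappa_r(uw^T+wu^T)\le\|w\|$. The contributions of the $n$ bases to $w$ are independent, and they are centered by rotation invariance. Within one basis, the vectors $W_iu$ are orthogonal with squared lengths $a_i$. The contribution of that basis is the projection of $\sum a_iW_iu$ onto $u^\perp$, so its squared length is at most $\sum a_i^3$. Thus $\mathbb E\|w\|^2\le15n/K^2$, and $\mathbb E\|w\|\le4\sqrt n/K$.

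*Third part.* Let $B_j$ be the contribution of the $j$th basis to $B$. It is the compression to $u^\perp$ of $\sum\theta_i(W_iu)(W_iu)^T$, whose nonzero eigenvalues are the numbers $\theta_ia_i\le\tau$. So $\|B_j\|\le\tau$.

Condition on the $U_j$. For $x\in u^\perp$, define
$$F(\mathbf O,x)=\Big(\sum_j\|B_j^{1/2}O_j^Tx\|^2\Big)^{1/2}.$$
For unit $x$, this is $\sqrt\tau$-Lipschitz in $\mathbf O$, and
$$\mathbb EF^2=\frac{\operatorname{tr}B}{m-1}\le\gamma:=\frac{n-s}{m-1}.$$
Proposition A.2 with $d=m-1$ shows that, after the rotations,
$$s\,uu^T+B\preceq(1+\delta)\big[s\,uu^T+\gamma(I-uu^T)\big]+\tau\zeta I,\qquad\mathbb E\zeta\le c_\delta.$$
By Cauchy–Schwarz, $s\ge n^2/N\ge n/m$, so $s\ge\gamma$. The matrix in brackets therefore has $\kappa_r=s+(r-1)\gamma$. Since $\mathbb Es=n\alpha$, formula (3) shows that this has mean exactly $\frac nKH_r$.

Adding the three bounds and multiplying by $K/n$ gives
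$$\mathbb E\kappa_r\big(\Phi(uu^T)\big)\le(1+\delta)H_r+\frac{c_\delta\,r\,(2k+4\ln n)}{nk}+\frac4{\sqrt n}+\frac{4K}n.$$
To finish, use the elementary inequalities
$$4c_\delta\ln n\le\delta n+4c_\delta\ln(4c_\delta/\delta),\qquad\frac4{\sqrt n}\le\delta+\frac4{\delta n},$$
together with $\max\{1,r/k\}\le H_r$. ∎

*Proof of Theorem II.2(b).* Regard the matrix $Y$ above as a function of $\mathbf U=(U_j)$ and $u$. Put
$$F_r(\mathbf U,u)=\kappa_r(YY^T)^{1/2}=\max_{\operatorname{rank}\Pi=r}\|\Pi Y\|_F.$$
This is a seminorm in $u$. Since $\Phi$ is self-adjoint,
$$\max_{\operatorname{rank}\Pi=r}\|\Pi\|_{\mathcal Q}=\frac Kn\max_{\|u\|=1}F_r(\mathbf U,u)^2.$$

For unit $u$, the function $F_r$ is $2$-Lipschitz in $\mathbf U$. To see this, let $E_1,\dots,E_K$ be the coordinate block projectors. Replacing one basis $U$ by $\tilde U$ changes its $l$th column of $Y$ by
$$(\tilde U-U)E_l\tilde U^Tu+UE_l(\tilde U-U)^Tu.$$
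Because $\sum_l\|E_lv\|^2=\|v\|^2$, these $K$ columns change by at most $2\|\tilde U-U\|$ in Frobenius norm. Summing squares over the bases proves the claim.

Apply Propositions A.2 and A.3, with a union bound over $r\le m$. With probability at least $1-me^{-2m}\ge1-e^{-m}$, every projector of every rank $r$ satisfies
$$\|\Pi\|_{\mathcal Q}\le(1+7\delta)H_r+C\delta^{-1}\ln^2(2/\delta)\,\frac{K+\min\{r,N\}}{n}.$$
For $r>N$, we used $F_r=F_N$ and $H_N\le H_r$. The last fraction equals $R_N(\Pi)$.

A general $L\succeq0$ can be written as $\sum_r(\lambda_r-\lambda_{r+1})\Pi_r$, where $\Pi_r$ projects onto its leading $r$ eigenvectors. Both $H$ and $R_N$ are linear in the ordered eigenvalues, so the triangle inequality extends the bound to $L$. Finally, replace $\delta$ by $\delta/7$. ∎

*Proof of Theorem II.2(c).* Let $K'=\lceil K\rceil\le2K$ and $n=\lfloor N/K'\rfloor$, so that $N/2\le nK'\le N$. Take the codebook from (b) in dimension $m'=kK'$, with $\delta=1$. Let $J$ be the restriction to the first $m$ coordinates.

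The matrices $JQ$ form a codebook in dimension $m$, with second-moment map $L\mapsto J\Phi(J^TLJ)J^T$. By (4), the Haar term of $J^TLJ$ in dimension $m'$ is at most $3H(L)$. Its remainder term is at most $8R_N(L)$. ∎

The last proof uses the following inequality [12, Corollary 4.5]. For fixed real $d\times d$ matrices $c_s$ and independent $k\times k$ standard Gaussian matrices $Z_s$,
$$\mathbb E\Big\|\sum_sc_s\otimes Z_s\Big\|\le C\sqrt{k+\ln d}\ \max\Big\{\Big\|\sum_sc_sc_s^T\Big\|,\Big\|\sum_sc_s^Tc_s\Big\|\Big\}^{1/2}.\tag{9}$$
It is stated there for complex Gaussians. The real case follows by averaging out the imaginary parts.

**Proposition A.4.** *If $k\mid m$ and $k>K$, then `book`-$(k,K)$ satisfies (7) with probability at least $0.9$.*

*Proof.* For two families of $m\times k$ matrices, define
$$\Delta(G,G')=\sup_X\Big(\sum_{i=1}^N\|G_i^TXG_i'\|_F^2\Big)^{1/2},$$
where $X$ ranges over symmetric traceless matrices with $\|X\|_F=1$. Here $N=K^2$ and $\Phi(I)=KI$. Splitting off the trace of a general symmetric $X$ therefore gives
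$$\langle X,\Phi(X)\rangle\le\Delta(V,V)^2\|X\|_F^2+(\operatorname{tr}X)^2/k.$$
By Markov's inequality, it suffices to prove $\mathbb E\Delta(V,V)\le C$.

*Comparison with Gaussians.* Changing the sign of a column does not affect $\Delta(V,V)$, so we may take each $U_j$ to be Haar on $O(m)$. Realize it through the polar decomposition $U_jB_j$ of an $m\times m$ standard Gaussian matrix. Let $G_1,\dots,G_N$ be the column blocks of these Gaussian matrices.

The factor $B=B_j$ is independent of $U_j$, and its law is invariant under orthogonal conjugation. The symmetric traceless matrices form an irreducible representation of $O(m)$. Hence the self-adjoint map $X\mapsto\mathbb E[BXB]$ acts on them as a scalar $\nu$. On all symmetric matrices, this map has trace $\frac12\mathbb E[(\operatorname{tr}B)^2+\operatorname{tr}B^2]$, and it sends $I$ to $mI$. Consequently,
$$\nu(m+2)(m-1)=\mathbb E(\operatorname{tr}B)^2+m^2-2m\ge\frac{(\mathbb E\operatorname{tr}B^2)^3}{\mathbb E\operatorname{tr}B^4}=\frac{m^4}{2m+1},$$
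by the Jensen and Hölder inequalities. So $\nu\ge m/6$.

For traceless $X$ we now have $\mathbb E[G_i^TXG_i\mid\mathbf U]=\nu V_i^TXV_i$. Jensen's inequality gives
$$\mathbb E\Delta(V,V)\le\frac6m\,\mathbb E\Delta(G,G).$$

*Decoupling.* Let $G'$ be an independent copy of $G$. For traceless $X$, the matrix $G_i'^TXG_i'$ has mean zero. Subtracting it from $G_i^TXG_i$ can only increase the expected supremum. The difference equals
$$(G_i^+)^TXG_i^-+(G_i^-)^TXG_i^+,$$
where $G^\pm=(G\pm G')/\sqrt2$ are independent standard Gaussian families. Hence $\mathbb E\Delta(G,G)\le2\,\mathbb E\Delta(G,G')$.

*The decoupled bound.* Cut $G_i^T$ into $k\times k$ blocks $Z_{i1},\dots,Z_{iK}$. Vectorizing $X$ gives
$$\Delta(G,G')\le\Big\|\sum_ie_i\otimes G_i'^T\otimes G_i^T\Big\|=\Big\|\sum_{i,l}c_{il}\otimes Z_{il}\Big\|,\qquad c_{il}=e_i\otimes G_i'^T\otimes e_l^T,$$
with $e_i\in\mathbb R^N$ and $e_l\in\mathbb R^K$. The matrices $c_{il}$ are square, of order $d=Km\le k^3$. They satisfy
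$$\Big\|\sum_{i,l}c_{il}c_{il}^T\Big\|^{1/2}=\sqrt K\max_i\|G_i'\|,\qquad\Big\|\sum_{i,l}c_{il}^Tc_{il}\Big\|^{1/2}=\big\|[G_1',\dots,G_N']\big\|.$$
By the standard Gaussian norm and concentration bounds, their means are at most $\sqrt K\,(2\sqrt m+\sqrt{2\ln N})$ and $\sqrt m+\sqrt{Nk}$ respectively. Since $N<m$ and $Nk=Km$, both are $O(\sqrt{Km})$.

Applying (9) conditionally on $G'$ gives $\mathbb E\Delta(G,G')\le C\sqrt{kKm}=Cm$. Combining the three steps proves $\mathbb E\Delta(V,V)\le C$. ∎
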